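# On the extremality of Gaussian matrices among incoherent tight frames at polynomial sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which histograms the measurements of a unit $K$-sparse vector can have, when $N^{c}\le K\le N^{1-c}$ and $M\sim\alpha K\log(N/K)$. For a Gaussian $M\times N$ matrix, only laws within relative entropy $1/\alpha$ of the normal law can occur. We prove that every symmetric law in this ball does occur, for every nearly tight, nearly equal-norm, weakly incoherent frame with entries of size $N^{o(1)}$, random or deterministic. Gaussian matrices are therefore extremal in this class.

As a consequence, for fixed $\delta<1/\sqrt2$, the two embedding conditions that Jacques used for the $\ell_1/\ell_1$ solver have the sharp Gaussian threshold $M\sim4\delta^{-2}K\log(N/K)$, and no equally normalized frame of the class does better. We also show that, in this class, order $t^{-2}K\log(N/K)$ measurements are needed for the solver to correct a fraction $0.239\ldots-t$ of adversarial corruptions. Gaussian matrices attain this order.

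**Conventions:** The columns of $\Phi\in\mathbb R^{M\times N}$ are $\phi_1,\dots,\phi_N$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. $\Sigma_K$ is the set of $K$-sparse vectors, and $x_K$ is a best $K$-term approximation of $x$.

The standard Gaussian law on $\mathbb R^d$ is $\gamma_d$, the variables $G,G_1,G_2,\dots$ are independent standard normals, and $\nu=\mathbb E|G|=\sqrt{2/\pi}$. For a law $P$ on $\mathbb R^d$, $H(P)$ is its relative entropy with respect to $\gamma_d$. When this is finite, we set $H_a(P)=H(P_{\le a})-H(P_{\le a-1})$, where $P_{\le a}$ is the law of the first $a$ coordinates. A law is *symmetric* if it is invariant under $z\mapsto-z$.

For $z_1,\dots,z_d\in\mathbb R^M$, $\operatorname{hist}(z_1,\dots,z_d)$ is the empirical law of the $M$ points $(z_1(i),\dots,z_d(i))$. Distances and limits of laws refer to the Wasserstein metric $W_1$.

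Throughout, $N\to\infty$ and, for fixed $c_0,\alpha>0$,
$$N^{c_0}\le K\le N^{1-c_0},\qquad L:=\log(N/K),\qquad M/(KL)\to\alpha .$$

## 1. Introduction

A sparse signal $x$ observed as $y=\Phi x+n$, with impulsive noise $n$, can be estimated by the $\ell_1/\ell_1$ solver
$$\operatorname*{argmin}_u\ \|u\|_1\quad\text{s.t.}\quad\|y-\Phi u\|_1\le\epsilon.\tag{BPDN-$\ell_1$}$$
Jacques [1] derived its instance optimality from two embedding conditions, used at a small multiple of the signal's sparsity. For all orthogonal $u,v\in\Sigma_K$, they ask that
$$\big|\tfrac1M\|\Phi u\|_1-\nu\|u\|\big|\le\delta\|u\|,\tag{1}$$
$$\big|\tfrac1M\langle\operatorname{sign}(\Phi u),\Phi v\rangle\big|\le\delta\|v\|\qquad(u\ne0).\tag{2}$$
He obtained them for Gaussian matrices from Plan and Vershynin [2], with $\alpha$ of order $\delta^{-6}$, and asked whether $\delta^{-2}$ suffices. Bilyk and Lacey [3, Thm. 1.16] showed that it does, under a mild lower bound on $\delta$.

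For the solver itself, Karmalkar and Price [4], following Dwork, McSherry and Talwar [5], identified the fraction $\eta_0\approx0.239$ of adversarial corruptions that $\ell_1$ fitting tolerates with Gaussian measurements. They reach $\eta_0-t$ with $\alpha$ of order $t^{-4}$.

These results leave a design question: can a well-chosen matrix beat a Gaussian one? Lower bounds for general matrices, such as those in [6, 7], give orders of magnitude for one property at a time.

Conditions (1) and (2), and the ability to correct corruptions, all constrain the histograms of measurements of sparse vectors. We show that every incoherent tight frame produces all the histograms of magnitudes that a Gaussian matrix produces. This compares the two, with exact constants, for all continuous functionals of these histograms at once.

For Gaussian data, attainable histograms have been studied under the name of projection pursuit, by Bickel, Kur and Nadler [8] and, through stochastic control, by Montanari and Zhou [9]. In our theorem the matrix is deterministic. The proof borrows three ideas: Föllmer's drift (see [10]), greedy column selection with unequal amplitudes from sparse regression codes [11], and multiplicative linear tilts from Eldan's stochastic localization [12]. The new step is to let the columns already drawn supply the randomness that the matrix lacks.

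## 2. Extremality of Gaussian matrices

**Definition.** A sequence of matrices $\Phi$ is a *tight frame* if, for some $c>0$,
$$\big\|\tfrac1N\Phi\Phi^*-\mathrm{Id}\big\|_F^2=O(N^{-c}M),\qquad \max_j\big|\tfrac1M\|\phi_j\|^2-1\big|=O(N^{-c}),\qquad \max_{i,j}|\Phi_{ij}|\le N^{o(1)}.$$
It is *incoherent* if, for every $\varepsilon>0$, there is $c>0$ such that, for large $N$, each $j$ has at most $N^\varepsilon$ indices $l$ with $|\langle\phi_j,\phi_l\rangle|>N^{-c}M$.

The normalization is that of a Gaussian matrix, meaning one with independent $\mathcal N(0,1)$ entries. With probability tending to one, the class contains Gaussian and random sign matrices, randomly subsampled Hadamard matrices, and partial circulant matrices generated by random signs. It also contains explicit examples, such as $\pm1$ matrices whose columns are the words of a dual BCH code of fixed designed distance at least five.

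**Theorem 1.** *Let $\Phi$ be an incoherent tight frame. Fix $\kappa_1,\dots,\kappa_d>0$ and a symmetric law $P$ on $\mathbb R^d$ with $H(P)<\infty$ and*
$$\alpha H_a(P)\le\kappa_a\qquad(1\le a\le d).$$
*Then there are unit vectors $u_1,\dots,u_d$, with disjoint supports of sizes at most $\kappa_1K,\dots,\kappa_dK$, such that*
$$\operatorname{hist}(\Phi u_1,\dots,\Phi u_d)\to P .$$

The proof is in Section 3. A standard union bound shows that the entropy budget cannot be enlarged.

**Lemma 1.** *Fix $d$ and $\kappa,\xi>0$, and let $\Phi$ be Gaussian. With probability tending to one, the following holds for all orthonormal $u_1,\dots,u_d$ whose supports have a union of size at most $\kappa K$: the law $\operatorname{hist}(\Phi u_1,\dots,\Phi u_d)$ is within $\xi$ of the compact set $\mathcal B=\{P:\alpha H(P)\le\kappa\}$.*

*Proof.* For a fixed orthonormal family, the histogram is that of $M$ independent samples of $\gamma_d$. Since $\mathbb Ee^{\lambda|G|}<\infty$ for all $\lambda$, Sanov's theorem holds in $W_1$, and $H$ has compact sublevel sets [13]. The infimum of $H$ on the closed set $\{\operatorname{dist}(\cdot,\mathcal B)\ge\xi/2\}$ therefore exceeds $\kappa/\alpha$. So this set has probability at most $e^{-(\kappa/\alpha+c)M}$ for some $c>0$ and large $N$.

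For fixed $\rho>0$, take a $\rho$-net of the orthonormal families on each support. There are $e^{\kappa KL+O(K)}=e^{(\kappa/\alpha+o(1))M}$ net points in total, so a union bound covers them all.

Finally, with probability tending to one, $\|\Phi z\|\le C\sqrt M\|z\|$ for all $\kappa K$-sparse $z$, with $C=C(\alpha,\kappa)$. Passing to the net thus moves a histogram by at most $Cd\rho$, which is below $\xi/2$ for small $\rho$. ∎

Symmetrizing a law on $\mathbb R$ does not increase $H$. Thus, for $d=1$, every limiting histogram of $|\Phi u|$ that occurs for a Gaussian matrix occurs for every incoherent tight frame.

We give three consequences, proved in Section 4. The first determines the sharp dependence on $\delta$ in (1) and (2). Let $I(m)=\sup_\lambda\big(\lambda m-\log\mathbb Ee^{\lambda|G|}\big)$ and
$$\alpha_1(\delta)=\frac1{\min\{I(\nu-\delta),I(\nu+\delta)\}},\qquad\alpha_2(\delta)=\frac4{\delta^2}.$$
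As $\delta\to0$, $\alpha_1(\delta)\sim(2-4/\pi)\delta^{-2}$.

**Corollary 1.** *Fix $0<\delta<1/\sqrt2$ and $i\in\{1,2\}$.*

*(a) If $\alpha>\alpha_i(\delta)$, a Gaussian matrix satisfies condition $(i)$ with probability tending to one.*

*(b) If $\alpha<\alpha_i(\delta)$, every incoherent tight frame violates condition $(i)$ for large $N$.*

*(c) We have $\alpha_1(\delta)<\alpha_2(\delta)$. If $\alpha<4/\delta^2$, every tight frame, incoherent or not, violates (1) or (2) for large $N$.*

The second concerns corruptions. For $Z\sim P$ with $0<\mathbb E|Z|<\infty$, let $q_P$ be the decreasing rearrangement of $|Z|$ on $(0,1)$. Define $\beta(P)$ by $\int_0^{\beta(P)}q_P=\frac12\mathbb E|Z|$. It is the smallest fraction of entries carrying half of the $\ell_1$ norm. Put
$$\eta(\alpha)=\min\{\beta(P):\alpha H(P)\le2\},\qquad\eta_0=\beta(\gamma_1)=\mathbb P\big(|G|>\sqrt{2\log2}\big).$$
Besides (BPDN-$\ell_1$), we consider the ideal fit $\operatorname{argmin}_{u\in\Sigma_K}\|y-\Phi u\|_1$.

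**Corollary 2.** *There are absolute constants $c,C>0$ with the following properties.*

*(a) Let $\Phi$ be an incoherent tight frame and $\eta(\alpha)<\eta<1$. For large $N$, there are $x\in\Sigma_K$ and an $\eta M$-sparse $n$ such that $x$ solves neither the ideal fit nor (BPDN-$\ell_1$), whatever $\epsilon$ is.*

*(b) Let $\Phi$ be Gaussian. If $\eta<\eta(\alpha)$, then with probability tending to one the ideal fit recovers every $x\in\Sigma_K$ under every $\eta M$-sparse $n$. The same holds for (BPDN-$\ell_1$) with $\epsilon=\|n\|_1$ if $\eta<\eta_0-C/\sqrt\alpha$.*

*(c) For $\alpha\ge1$, $\eta(\alpha)\le\eta_0-c/\sqrt\alpha$.*

The third concerns the constant in instance optimality.

**Corollary 3.** *Let $\Phi$ be an incoherent tight frame with $\Phi\Phi^*\succeq\frac N2\mathrm{Id}$, and fix $\rho>0$. Suppose that for each $N$ some decoder $\Delta$ satisfies $\|x-\Delta(\Phi x)\|_1\le(1+\rho)\|x-x_K\|_1$ for all $x$. Then $\alpha\ge2/\rho^2$.*

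For arbitrary matrices, Nelson, Nguyễn and Woodruff [6] prove a lower bound of order $K/\rho^2+KL/\rho$ for this guarantee, against known upper bounds of order $KL/\rho^2$.

**Remarks on the scope.** We do not prove extremality among all matrices. Strongly correlated rows and polynomially large entries are outside the argument. The parameters $\alpha,\delta,\eta,\rho$ are fixed as $N\to\infty$. The comparison is one-sided, since a particular frame may be worse than a Gaussian matrix. In Corollary 2 the threshold is exact for the ideal fit, whereas for the convex solver we determine the gap to $\eta_0$ only up to a constant factor.

## 3. Proof of Theorem 1

A normalized sum of $k$ random signed columns has a Gaussian histogram. To shift that sum by a vector $b$, we draw the columns from a distribution with mean $b/\sqrt k$. Such a tilt costs about $\|b\|^2/(2k)$ in entropy, and we can spend almost $L$ while keeping many more than $M$ columns available.

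A deterministic frame need not admit such a tilt for an arbitrary $b$. However, the shifts we need are martingales in the earlier draws, so the tilt can be built gradually as those draws are made.

Let $C_b^\infty$ denote the smooth functions that are bounded together with all their derivatives. A *drift of length $R$* is a family
$$b_r(z)=\sum_{s<r}D_{rs}(z_1,\dots,z_{s-1})\,z_s\qquad(1\le r\le R),\qquad D_{rs}\in C_b^\infty .$$
In particular, $b_1=0$ and the $D_{r1}$ are constants. Expectations of $b_r$ and $D_{rs}$ are taken at $z=\mathbf G=(G_1,\dots,G_R)$.

**Lemma 2.** *Let $P$ and $\kappa_a$ be as in Theorem 1, and let $\xi>0$. There are an integer $q$ and a drift of length $dq$ such that, with $I_a=\{(a-1)q+1,\dots,aq\}$,*
$$\frac\alpha2\sum_{r\in I_a}\mathbb Eb_r^2<\kappa_a\qquad(1\le a\le d),$$
*and the law of $\big(q^{-1/2}\sum_{r\in I_a}(G_r+b_r(\mathbf G))\big)_{a\le d}$ is within $\xi$ of $P$.*

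*Proof.* The quantity $H_a(P)$ is the relative entropy of $P_{\le a}$ with respect to $P_{\le a-1}\otimes\gamma_1$. It is therefore convex and lower semicontinuous in $P$. Mixing $P$ with a small multiple of $\gamma_d$ makes all the assumed inequalities strict.

Next truncate the density $f=dP/d\gamma_d$ from above, make it constant outside a large ball, mollify it and renormalize. This approximates $P$ in $W_1$, with convergence of $H$. Each $H_a$ then converges too, because the $H_a$ are lower semicontinuous and sum to $H$. We may thus assume that $f$ is even, smooth, positive and constant outside a ball, and that $\alpha H_a(P)<\kappa_a$.

Let $f_a=dP_{\le a}/d\gamma_a$, and let $W$ be a Brownian motion on $[0,d]$. Solve $dX_t=dW_t+V_t\,dt$, where $Z_a=X_a-X_{a-1}$ and, for $a-1\le t<a$,
$$V_t=\partial_x\log\mathbb E_G\,f_a\big(Z_1,\dots,Z_{a-1},x+\sqrt{a-t}\,G\big)\Big|_{x=X_t-X_{a-1}} .$$
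The coefficient is bounded and Lipschitz in the space variables, so there is a unique strong solution. Fö­llmer's construction [10], applied conditionally on each unit interval, gives
$$(Z_1,\dots,Z_d)\sim P,\qquad\tfrac12\,\mathbb E\int_{a-1}^aV_t^2\,dt=H_a(P).$$
Since $f$ is even, replacing $W$ by $-W$ replaces $V$ by $-V$. Hence $\mathbb EV_t=0$.

Approximate $V$ in $L^2(dt\otimes d\mathbb P)$ by its left-endpoint step process on a dyadic grid. Each of its finitely many values is centered, so it is an Itô integral over the past. Approximate each integrand by a step process whose coefficients are $C_b^\infty$ functions of finitely many earlier dyadic increments of $W$.

Pass to a common grid of mesh $1/q$. Let $G_r$ be $\sqrt q$ times the $r$th increment of $W$, and let $\sqrt q\,b_r$ be the approximation of $V$ on the $r$th interval. Then $(b_r)$ is a drift. Moreover, $\sum_{r\in I_a}\mathbb Eb_r^2$ is arbitrarily close to $2H_a(P)$, and $q^{-1/2}\sum_{r\in I_a}(G_r+b_r)$ is arbitrarily close to $Z_a$ in $L^2$. ∎

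**Lemma 3.** *Let $\Phi$ be an incoherent tight frame. Fix a drift of length $R$ and numbers $\lambda_r>\frac\alpha2\mathbb Eb_r^2$. There are vectors $v_1,\dots,v_R$, with disjoint supports of sizes at most $\lambda_rK$, such that $\|v_r\|\to1$ and*
$$\operatorname{hist}(\Phi v_1,\dots,\Phi v_R)\to\operatorname{law}\big((G_r+b_r(\mathbf G))_{r\le R}\big).$$

*Proof.* **Step 0: notation.** We call a quantity *small*, and write $N^{-\Omega(1)}$, if its absolute value is $O(N^{-c})$ for some $c>0$. All such bounds are uniform over columns and times.

Smallness is preserved by taking square roots and by multiplying by $N^{o(1)}$. Both $L$ and $B:=1+\max|\Phi_{ij}|$ are $N^{o(1)}$. By Markov's inequality, a nonnegative random variable with small mean is small outside an event of small probability. The exponent $c$ will be decreased only finitely many times.

Let $\mathcal A=\{\pm1\}\times\{1,\dots,N\}$. For $a=(\sigma,j)$, put $\phi_a=\sigma\phi_j$ and $e_a=\sigma e_j$, where $e_j$ is the $j$th basis vector. For a nonnegative measure $\mu$ on $\mathcal A$, set
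$$m(\mu)=\sum_a\mu(a)\phi_a,\qquad C(\mu)=\sum_a\mu(a)\phi_a\phi_a^*.$$
Put $k_r=\lfloor\lambda_rK\rfloor$ and $h_{rs}=\frac\alpha{2\lambda_r}\mathbb ED_{rs}^2$. The terms of $b_r(\mathbf G)$ are orthogonal, so $\sum_sh_{rs}<1$. Choose $\theta\in(0,1)$ with
$$\sum_{s<r}(h_{rs}+\theta)\le1-\theta\quad\text{for all }r.$$

Apply incoherence with $\varepsilon=\theta c_0/2$. With the resulting $c$, write $a\sim a'$ if $|\langle\phi_a,\phi_{a'}\rangle|>N^{-c}M$. Every measure below has atoms of size $O(N^{-1}e^{(1-\theta)L})=O(K^{-1}N^{-\theta c_0})$. For each of them,
$$\mu\{a':a'\sim a\}\le p\ \text{ for all }a,\qquad\text{where }Mp\text{ is small.}\tag{3}$$

Fix a finite family $\mathcal F$ of $C_b^\infty$ functions of at most $R$ variables. Let it contain all $D_{rs}$ and $D_{rs}^2$, together with any prescribed finite set of test functions on $\mathbb R^R$. Let it also be closed under $F\mapsto\bar F$, the Gaussian average over the last variable.

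**Step 1: the induction.** We split the column indices into sets $J_1,\dots,J_R$ and proceed in $R$ stages. After stage $s$ we have vectors $v_1,\dots,v_s\in\mathbb R^N$, vectors $w_1,\dots,w_s\in\mathbb R^M$, and measures $\mu_r$ on $\{\pm1\}\times J_r$ for $r>s$. Let $\mathbf D_{rl}$ be the diagonal matrix with entries $D_{rl}(w_1(i),\dots,w_{l-1}(i))$.

For $r>s$, we maintain:

- **(A)** $\|C(\mu_r)-\mathrm{Id}\|_F^2/M$ is small.
- **(B)** $\big\|\sqrt{k_r}\,m(\mu_r)-\sum_{l\le s}\mathbf D_{rl}w_l\big\|^2/M$ is small.
- **(C)** $\max_a\mu_r(a)\le2^sRN^{-1}\exp\big(L\sum_{l\le s}(h_{rl}+\theta)\big)$.

For $l\le s$, we maintain:

- **(D)** For every $F\in\mathcal F$ of $l$ variables,
$$\frac1M\sum_ig_i\big(F(w_1(i),\dots,w_l(i))-\mathbb EF\big)$$
is small whenever $g$ is the all-ones vector or the entrywise product of two columns, possibly equal.
- **(E)** The vector $v_l$ is $k_l$-sparse and supported in $J_l$. Also $\|w_l\|^2\le4M$, and both $\|v_l\|^2-1$ and $\|\Phi v_l-w_l-\sum_{l'<l}\mathbf D_{ll'}w_{l'}\|^2/M$ are small.

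To start, assign each index independently and uniformly to one of the $J_r$. Give mass $R/(2N)$ to each point of $\{\pm1\}\times J_r$. Then $m(\mu_r)=0$, and
$$\mathbb E\big\|C(\mu_r)-\tfrac1N\Phi\Phi^*\big\|_F^2\le\frac R{N^2}\sum_j\|\phi_j\|^4=O(M^2/N).$$
Since $M/N$ is small, some partition satisfies the conditions for $s=0$.

Now fix an outcome satisfying them after stage $s-1$. All probabilities below concern stage $s$ alone.

**Step 2: drawing the columns.** Taking the trace in (A) shows that $\mu_s$ has mass $1+N^{-\Omega(1)}$. Let $\pi$ be its normalization, and write $k=k_s$, $m=m(\pi)$ and $C=C(\pi)$. Then $\|C-\mathrm{Id}\|_F^2\le\zeta M$ for some small $\zeta>0$. In particular, $\|m\|^2\le\|C\|\le2\sqrt M$.

Draw $\omega_1,\dots,\omega_k$ independently from $\pi$, and set
$$v_s=k^{-1/2}\sum_te_{\omega_t},\qquad w_s=k^{-1/2}\sum_t(\phi_{\omega_t}-m).$$
We have $\mathbb E\|w_s\|^2\le2M$, so $\|w_s\|^2\le4M$ with probability at least $1/2$. The expected number of pairs of draws sharing a column index is at most $2k^2\max\pi=kN^{-\Omega(1)}$. This controls $\|v_s\|^2-1$. Finally, $\Phi v_s=w_s+\sqrt k\,m$, so the rest of (E) follows from (B) at the previous stage.

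To prove (D), fix $F$ and $g$, and let $\Psi=\frac1M\sum_ig_iF(w_1(i),\dots,w_s(i))$. The variable $w_s(i)$ has variance $C_{ii}-m_i^2$. Lindeberg's replacement argument in each row gives
$$\Big|\mathbb E\Psi-\frac1M\sum_ig_i\bar F(w_1(i),\dots,w_{s-1}(i))\Big|\le O(B^2)\Big(\frac{B^3}{\sqrt k}+\sqrt\zeta+\frac{\|m\|^2}M\Big).$$
The right side is small, and (D) already holds for $\bar F$. It remains to concentrate $\Psi$.

Given $\omega_1,\dots,\omega_{t-1}$, we can write
$$\mathbb E[\Psi\mid\omega_1,\dots,\omega_t]=\frac1M\sum_ig_iF_i\big(\phi_{\omega_t}(i)/\sqrt k\big),$$
where the functions $F_i$ have uniformly bounded first and second derivatives. By Taylor's formula, this equals
$$\text{const}+\langle z,\phi_{\omega_t}\rangle+O(B^4/k),\qquad\|z\|^2=O\big(B^4/(Mk)\big),$$
with $z$ determined by the earlier draws. The Doob martingale of $\Psi$ thus has increments at most $N^{o(1)}/\sqrt k$. Its conditional variances sum to at most $N^{o(1)}/\sqrt M$, because $\|C\|\le2\sqrt M$. Freedman's inequality [14] gives
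$$\mathbb P\big(|\Psi-\mathbb E\Psi|>M^{-1/5}\big)\le2\exp\big(-M^{1/10}N^{-o(1)}\big).$$
A union bound over the $O(N^2)$ choices of $F$ and $g$ proves (D) with probability $1-o(1)$.

**Step 3: regularizing the draws.** Condition (A) allows $C$ to have a few large eigenvalues, which we now remove. Let $\Pi$ be the spectral projector of $C$ for the interval $[0,2]$. Since $x\le2(x-1)^2$ for $x\ge2$, a draw $\omega$ from $\pi$ satisfies $\mathbb E\|(\mathrm{Id}-\Pi)\phi_\omega\|^2\le2\zeta M$. Define
$$\psi_\omega=\begin{cases}\Pi\phi_\omega&\text{if }\|(\mathrm{Id}-\Pi)\phi_\omega\|^2\le\sqrt\zeta\,M,\\0&\text{otherwise,}\end{cases}\qquad Q=\operatorname{Cov}(\psi_\omega).$$
Then $\mathbb E\|\phi_\omega-\psi_\omega\|^2/M$ is small.

We have $Q\preceq\mathbb E\psi_\omega\psi_\omega^*\preceq\Pi C\Pi$. It follows that $Q\preceq C$, $\|Q-\mathrm{Id}\|\le1$ and $\|\mathbb E\psi_\omega\|^2\le2$. Moreover,
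$$\operatorname{tr}(C-Q)=\mathbb E\|\phi_\omega-\psi_\omega\|^2+\|\mathbb E\psi_\omega\|^2.$$
Bounding the squared Frobenius norm by the operator norm times the trace norm, we obtain
$$\|Q-\mathrm{Id}\|_F^2\le\operatorname{tr}(C-Q)+\sqrt M\,\|C-\mathrm{Id}\|_F=MN^{-\Omega(1)}.\tag{4}$$

**Step 4: the tilts.** Fix $r>s$, and abbreviate $\mu=\mu_r$, $\mathbf D=\mathbf D_{rs}$ and $h=h_{rs}$. Define
$$\ell_a(\omega)=\frac{\langle\phi_a,\mathbf D\psi_\omega\rangle}{\sqrt{k_rk}},\qquad X_a(\omega)=\ell_a(\omega)1_{a\not\sim\omega}-\mathbb E\big[\ell_a(\omega)1_{a\not\sim\omega}\big].$$
Always $|\ell_a|=O(L)$. If $\psi_\omega\ne0$, then (D) for $D_{rs}$ gives
$$\langle\phi_a,\mathbf D\psi_\omega\rangle=(\mathbb ED_{rs})\langle\phi_a,\phi_\omega\rangle+MN^{-\Omega(1)}.$$
Hence $\max_{a,\omega}|X_a(\omega)|$ is small.

By (3), $k\,\mathbb E[\ell_a^21_{a\sim\omega}]$ is small, while $k\operatorname{Var}\ell_a=O(L)$. The Cauchy–Schwarz inequality therefore gives
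$$k\,\mathbb E[X_aX_{a'}]=k_r^{-1}\langle\mathbf D\phi_a,Q\mathbf D\phi_{a'}\rangle+N^{-\Omega(1)}.\tag{5}$$

Put $S=\mathbf D(Q-\mathrm{Id})^2\mathbf D$. By (4) and (A), there is a small $\zeta'>0$ with
$$\sum_a\mu(a)\|(Q-\mathrm{Id})\mathbf D\phi_a\|^2\le\operatorname{tr}S+\|S\|_F\|C(\mu)-\mathrm{Id}\|_F\le\zeta'M .$$
Call $a$ *regular* if $\|(Q-\mathrm{Id})\mathbf D\phi_a\|^2\le\sqrt{\zeta'}M$. The other points have small total $\mu$-mass.

For regular $a$ and $a'$, we may replace $Q$ by $\mathrm{Id}$ in (5), and then apply (D) to $D_{rs}^2$. This yields
$$k\,\mathbb E[X_aX_{a'}]\ \text{ is small if }a\not\sim a',\qquad k\,\mathbb EX_a^2=(2h+o(1))L.\tag{6}$$

Let $\Lambda=e^{(h+\theta)L}$ and $Y_a(0)=1$. Call $a$ *active* at time $t$ if it is regular and $Y_a(t)\le\Lambda$. Define
$$Y_a(t)=\begin{cases}Y_a(t-1)\big(1+X_a(\omega_t)\big)&\text{if }a\text{ is active at time }t-1,\\Y_a(t-1)&\text{otherwise,}\end{cases}$$
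and put $\mu^t(a)=Y_a(t)\mu(a)$. Each $Y_a$ is a positive martingale of mean one, bounded by $2\Lambda$. The new $\mu_r$ is $\mu^k$. Condition (C) holds for every $\mu^t$, and hence so does (3).

**Step 5: the frame stays tight.** Since $\mathbb EY_a(t)=1$,
$$\mathbb E\|C(\mu^t)-C(\mu)\|_F^2=\sum_{a,a'}\mu(a)\mu(a')\langle\phi_a,\phi_{a'}\rangle^2\big(\mathbb E[Y_a(t)Y_{a'}(t)]-1\big).$$
Terms involving a nonregular point vanish. For regular $a\not\sim a'$, conditioning step by step and using (6) gives
$$\mathbb E[Y_a(t)Y_{a'}(t)]\le\big(1+|\mathbb E[X_aX_{a'}]|\big)^k=1+N^{-\Omega(1)}.$$
These pairs contribute at most $\|C(\mu)\|_F^2N^{-\Omega(1)}=MN^{-\Omega(1)}$. The pairs with $a\sim a'$ contribute $O(M^2p)$, by (3) for $\mu^t$. Therefore
$$\mathbb E\|C(\mu^t)-\mathrm{Id}\|_F^2=MN^{-\Omega(1)}\qquad(0\le t\le k).\tag{7}$$
This proves (A) with probability $1-o(1)$.

We need the same estimate for the active points alone. Put $\vartheta=\theta/2$. As $X_a$ is centered and uniformly small,
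$$\mathbb E(1+X_a)^{1+\vartheta}\le1+\tfrac12\vartheta(1+\vartheta)(1+o(1))\,\mathbb EX_a^2.$$
For regular $a$, (6) and $h<1$ now give
$$\mathbb E\big[Y_a(t)1_{Y_a(t)>\Lambda}\big]\le\Lambda^{-\vartheta}\,\mathbb EY_a(t)^{1+\vartheta}\le e^{(-\theta^2/4+o(1))L}.$$
So the inactive points have small expected $\mu^t$-mass.

Write $C(\mu^t)=A_t+E_t$, where $A_t$ collects the active points and $E_t$ the inactive ones. We have just shown that $\mathbb E\operatorname{tr}E_t/M$ is small. Since $0\preceq E_t\preceq C(\mu^t)$,
$$\|E_t\|_F^2\le\operatorname{tr}\big(E_tC(\mu^t)\big)\le\operatorname{tr}E_t+\|E_t\|_F\|C(\mu^t)-\mathrm{Id}\|_F .$$
Thus $\|E_t\|_F^2\le2\operatorname{tr}E_t+\|C(\mu^t)-\mathrm{Id}\|_F^2$. Together with (7), this gives
$$\mathbb E\|A_t-\mathrm{Id}\|_F^2=MN^{-\Omega(1)}.\tag{8}$$

**Step 6: the mean follows the drift.** Let a tilde denote centering conditionally on $\omega_1,\dots,\omega_{t-1}$. By construction,
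$$m(\mu^t)-m(\mu^{t-1})=\frac{A_{t-1}\mathbf D\widetilde\psi_{\omega_t}}{\sqrt{k_rk}}-\widetilde z_t,\qquad z_t=\sum_{\substack{a\sim\omega_t\\a\text{ active at }t-1}}\mu^{t-1}(a)\,\ell_a(\omega_t)\,\phi_a .$$
By (3), $\|z_t\|=O(pL\sqrt M)$. Hence $\sqrt{k_r}\,(m(\mu^k)-m(\mu))-\mathbf Dw_s$ is the sum over $t\le k$ of the martingale differences
$$k^{-1/2}(A_{t-1}-\mathrm{Id})\mathbf D\widetilde\psi_{\omega_t}+k^{-1/2}\mathbf D\big(\widetilde\psi_{\omega_t}-\widetilde\phi_{\omega_t}\big)-\sqrt{k_r}\,\widetilde z_t .$$
Since $Q\preceq2\,\mathrm{Id}$, its expected squared norm is
$$O\Big(\max_t\mathbb E\|A_t-\mathrm{Id}\|_F^2+\mathbb E\|\psi_\omega-\phi_\omega\|^2+(KpL)^2M\Big).$$
This is $MN^{-\Omega(1)}$ by (8), Step 3 and (3). So (B) holds with probability $1-o(1)$.

All the conditions therefore hold together, for every $r>s$, with probability at least $1/2-o(1)$. This completes the induction.

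**Step 7: conclusion.** The prescribed test functions in $\mathcal F$ were arbitrary. By (D) and a diagonal argument, we may arrange that $\operatorname{hist}(w_1,\dots,w_R)$ converges weakly to $\gamma_R$ while the errors in (E) tend to zero. The second moments are bounded, so the convergence holds in $W_1$. The map $z\mapsto(z_r+b_r(z))_r$ is continuous with linear growth, so it preserves convergence in $W_1$. The lemma now follows from (E). ∎

*Proof of Theorem 1.* Fix $\xi>0$ and take the drift from Lemma 2. Choose $\lambda_r>\frac\alpha2\mathbb Eb_r^2$ with $\sum_{r\in I_a}\lambda_r\le\kappa_a$, and apply Lemma 3. The vectors $q^{-1/2}\sum_{r\in I_a}v_r$ have disjoint supports of the required sizes, and their norms tend to one. After normalization, the joint histogram of their measurements is within $\xi+o(1)$ of $P$. A diagonal argument in $\xi$ finishes the proof. ∎

## 4. Proofs of the corollaries

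*Proof of Corollary 1.* For $m>0$, the minimum of $H(P)$ subject to $\mathbb E_P|Z|=m$ is $I(m)$. It is attained by a symmetric law with density proportional to $e^{\lambda|z|}$ with respect to $\gamma_1$. Parts (a) and (b) for condition (1) follow from Lemma 1 and Theorem 1 with $d=1$ and $\kappa=1$.

For condition (2), consider $J(P)=\mathbb E_P[\operatorname{sign}(Z_1)Z_2]$. This functional is $W_1$-continuous at every law with a density. Under $\gamma_2$, the variable $\operatorname{sign}(Z_1)Z_2$ is standard normal. The entropy variational inequality gives $\lambda J(P)\le H(P)+\lambda^2/2$ for all $\lambda$, so $|J(P)|\le\sqrt{2H(P)}$. By Lemma 1 with $d=\kappa=2$, and compactness of $\mathcal B$, a Gaussian matrix satisfies (2) with distortion $2/\sqrt\alpha+o(1)$. This proves (a).

For (b), we share the entropy cost between $u$ and $v$, by the rate-splitting idea of [15]. Choose $\lambda$ with $\delta<\lambda\le\min\{2/\sqrt\alpha,1/\sqrt2\}$. For $t\in[0,1]$, let $P^t$ be the law of
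$$\big(G_1+\lambda\sqrt t\,\operatorname{sign}G_2,\ \ G_2,\ \ G_3+\lambda\sqrt{1-t}\,\operatorname{sign}G_2\big).$$
It is symmetric, with
$$H(P^t)=\lambda^2/2,\qquad H_2(P^t)=\lambda^2t/2-H_1(P^t).$$
Relative entropy is at most the logarithm of the second moment of the density. Hence $H_1(P^1)\le\log\cosh\lambda^2<\lambda^4/2\le\lambda^2/4$. By continuity, some $t\in(0,1)$ satisfies
$$H_2(P^t)=H_1(P^t)+H_3(P^t)=\lambda^2/4\le1/\alpha .$$
Apply Theorem 1 with $\kappa_a=\alpha H_a(P^t)>0$. Then $u=u_2$ and $v=\sqrt t\,u_1+\sqrt{1-t}\,u_3$ are orthonormal and $K$-sparse. They satisfy $\frac1M\langle\operatorname{sign}(\Phi u),\Phi v\rangle\to\lambda>\delta$.

For (c), Gaussian concentration gives $I(\nu\pm\delta)\ge\delta^2/2$, so $\alpha_1\le2/\delta^2<\alpha_2$. It remains to show that (1) forces a tight frame to be incoherent. Suppose that $k\le K$ columns have inner product larger than $N^{-c}M$ in absolute value with $\phi_j$. Summing them with the appropriate signs and applying (1) gives
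$$kN^{-c}M\le\|\phi_j\|_\infty(\nu+\delta)M\sqrt k,$$
so $k\le N^{2c+o(1)}$. Taking $2c<\min\{\varepsilon,c_0\}$ proves incoherence. If (1) and (2) both held along a subsequence, this would contradict (b). ∎

*Proof of Corollary 2.* The functional $\beta$ is $W_1$-continuous wherever $\mathbb E|Z|>0$. The minimum defining $\eta(\alpha)$ is therefore attained, and by symmetrization it is attained at a symmetric law.

(a) Theorem 1 provides a unit vector $h\in\Sigma_{2K}$ and a set $T$ of at most $\eta M$ rows with
$$\|(\Phi h)_T\|_1>\|(\Phi h)_{T^c}\|_1 .$$
Let $x=-h_K$ and $x'=x+h$. Let $n$ equal $\Phi h$ on $T$ and vanish elsewhere. Then $x'\in\Sigma_K$, $\|x'\|_1\le\|x\|_1$ and $\|y-\Phi x'\|_1<\|y-\Phi x\|_1$. So $x$ is not an ideal fit. If $x$ is feasible for (BPDN-$\ell_1$), then so is $(1-t)x'$ for small $t>0$, and this vector has strictly smaller $\ell_1$ norm than $x$.

(b) Suppose that either program has a solution $x+h\ne x$. Then $\|n-\Phi h\|_1\le\|n\|_1$. With $T=\operatorname{supp}n$, this implies
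$$\|\Phi h\|_1\le2\|(\Phi h)_T\|_1.\tag{9}$$
For the ideal fit, $h\in\Sigma_{2K}$, and Lemma 1 excludes (9) when $\eta<\eta(\alpha)$.

For (BPDN-$\ell_1$), the inequality $\|x+h\|_1\le\|x\|_1$ gives $\|h\|_1\le2\sqrt K\|h\|$. Rescale $h$ in (9) to have unit norm. Put $\tau=\sqrt{2\log2}$ and $\chi(z)=|z|-2(|z|-\tau)_+$. The function $\chi$ is 1-Lipschitz, vanishes at zero and has $\mathbb E\chi(G)=2\tau\eta_0$.

The unit vectors with $\|h\|_1\le2\sqrt K$ have Gaussian width $O(\sqrt{KL})$ [2]. Symmetrization, contraction and Gaussian concentration [16] show that, with probability tending to one, all of them satisfy
$$\frac1M\big(\|\Phi h\|_1-2\|(\Phi h)_T\|_1\big)\ge\frac1M\sum_i\chi\big((\Phi h)_i\big)-2\tau\eta\ge2\tau(\eta_0-\eta)-\frac{C'}{\sqrt\alpha},$$
where $C'$ is absolute. This contradicts (9) when $C$ is large enough.

(c) Fix an even function $\varphi$ supported in $[-\tau,\tau]$, with $|\varphi|\le1$, $\mathbb E\varphi(G)=0$ and $\mathbb E[|G|\varphi(G)]=-c_1<0$. The law $P=(1+\varphi/\sqrt\alpha)\gamma_1$ has $H(P)\le1/\alpha$, and it agrees with $\gamma_1$ outside $[-\tau,\tau]$. Hence $\beta(P)=\mathbb P(|G|>\tau')$, where
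$$\mathbb E\big[|G|\,1_{\tau<|G|\le\tau'}\big]=\frac{c_1}{2\sqrt\alpha}.$$
Since $c_1\le\nu/2$, the level $\tau'$ is bounded by an absolute constant. Thus $\eta_0-\beta(P)\ge c_1/(2\tau'\sqrt\alpha)\ge c/\sqrt\alpha$. ∎

*Proof of Corollary 3.* The guarantee forces $\Delta(0)=0$. So every $h\in\ker\Phi$ satisfies $\|h_S\|_1\le\rho\|h_{S^c}\|_1$ whenever $|S|\le K$.

Run the first stage in the proof of Lemma 3 with $R=2$, $D_{21}=1$, $\lambda_1=1$ and any $\lambda_2>\alpha/2$. Here $w_1=\Phi v_1$. Only $o(K)$ draws collide, so $\|v_1\|_1=(1-o(1))\sqrt K$.

The vector $z=\sqrt{k_2}\sum_a\mu_2(a)e_a$ is supported in $J_2$. By (A) and (B),
$$\|z\|_1\le(1+o(1))\sqrt{\lambda_2K},\qquad\|\Phi(v_1-z)\|=\sqrt M\,N^{-\Omega(1)}=o(\sqrt K).$$
Let $z'$ be the minimum-norm solution of $\Phi z'=\Phi(v_1-z)$. Since $\Phi\Phi^*\succeq\frac N2\mathrm{Id}$,
$$\|z'\|_1\le\sqrt N\|z'\|\le\sqrt2\,\|\Phi(v_1-z)\|=o(\sqrt K).$$
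Taking $h=v_1-z-z'$ and $S=\operatorname{supp}v_1$ gives $1\le\rho\sqrt{\lambda_2}$ in the limit. Let $\lambda_2\downarrow\alpha/2$. ∎
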